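\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Arg}{Arg}
\newcommand{\eps}{\varepsilon}

\title{On the Complexity of the Spectral Region of\\ Sparse Block $4$-Cycle Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The spectral region of the $4$-cycle stochastic matrices is given by linear conditions and one quartic inequality. We show that short descriptions of this kind need not exist once a third entry per row is permitted. For every large $n$ we construct an irreducible zero pattern of order at most $n$, with free diagonal and at most three permitted entries per row, whose spectral region has $2^{\Omega(n^{1/3})}$ corners. Every description of this region by polynomial inequalities has total degree $2^{\Omega(n^{1/3})}$. For patterns of this sparsity both quantities are at most $2^{O(n)}$. The construction makes a piece of the boundary display all subset sums of a given list of integers. Consequently, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, such regions do not all have membership tests of polynomial size, even if the test may depend on the pattern.
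\end{abstract}

{\textbf{Keywords:}} Stochastic matrices, zero patterns, cycle stochastic matrices, eigenvalue region, lower bounds.

{\textbf{AMS subject classifications:}} 15A18, 15B51, 14P10

\section{Introduction}

The zero pattern of a stochastic matrix records which transitions of a Markov chain are forbidden. The spectral region of a pattern collects the eigenvalues of all stochastic matrices that respect it. It thus lists the combinations of damping and oscillation that the transition structure permits.

If no transition is forbidden, the region is that of Karpelevich~\cite{Karp}, and in order $n$ it is bounded by $O(n^2)$ explicit algebraic arcs. Explicit boundaries are also known for Leslie matrices~\cite{Kirk}, for patterns of order three~\cite{RT}, and for a family of chains with two random states~\cite{VG2}.

Our starting point is the theorem of Vagenende, Verbeken, Algaba and Guerry~\cite{VVAG}, conjectured by Ran and Teng~\cite{RT}, on the directed $4$-cycle with self-loops. A nonreal number $a+ib$ is an eigenvalue for this pattern exactly when
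\begin{equation}\label{eq:four}
0\le a<1,\qquad a+|b|\le1,\qquad (b^2+a^2+a)^2+2a^2-b^2\ge0 .
\end{equation}
Verbeken and Ginis~\cite{VG} extended this to the $n$-cycle, whose boundary consists of $O(n)$ segments and arcs. These results suggest that every sparse pattern might have a boundary made of polynomially many arcs.

In this paper we show that this is false, already for patterns close to the $4$-cycle. We replace its diagonal entries by diagonal blocks and permit three entries in a row instead of two. The region can then have $2^{\Omega(n^{1/3})}$ corners, and any analogue of \eqref{eq:four} must have total degree $2^{\Omega(n^{1/3})}$. We know of no earlier superpolynomial lower bound for either quantity, for any stochastic zero pattern. We do not determine the best exponent, which lies between $1/3$ and $1$.

There are three steps. First, we show that a chain of cycles attached to a vertex acts like a self-loop with a modified angle, and that this angle can be prescribed with exponential precision. Second, we attach such chains to a ring that can be traversed in $2^m$ ways, and obtain an exact local eigenvalue criterion. Third, we choose the angles so that each of the $2^m$ routes contributes its own boundary arc.

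\section{Background and context}

The trigonometric method of Dmitriev and Dynkin~\cite{DD}, as used in~\cite{VVAG,VG}, writes the eigenvalue equation of a cycle as a product and applies Jensen's inequality to the arguments of the factors. Proposition~\ref{prop:jensen} is a version of that argument. For a single cycle all factors lie on one line, and therefore few extremal configurations exist. Our factors lie on many slightly different lines. A network with two parallel paths and matched holding probabilities is treated in~\cite[Section~8]{VG}.

Envelopes with very many pieces are familiar in parametric optimization, see Carstensen~\cite{Car}. There the numerical data can be chosen freely. A zero pattern carries no numerical data, and all its entries vary, so our main task is to force the required numbers by combinatorial means. For this we use the standard covering argument for overlapping contractions, known from digit expansions. The hardness of subset sum with preprocessing, which we use at the end, is due to Lobstein~\cite{Lob}.

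\section{The block $4$-cycle matrices and the spectral region}

\begin{definition}
A \emph{pattern} $D$ is a digraph with a loop at every vertex. Its \emph{spectral region} $\Sigma(D)$ is the set of eigenvalues of all row-stochastic matrices whose positive entries lie on arcs of $D$. We call $D$ a \emph{sparse block $4$-cycle} if it is strongly connected, every vertex has at most three outgoing arcs including its loop, and its matrices have the form
\[
\begin{pmatrix}
\Delta_1&A_1&0&0\\ 0&\Delta_2&A_2&0\\ 0&0&\Delta_3&A_3\\ A_4&0&0&\Delta_4
\end{pmatrix},\qquad \Delta_1,\dots,\Delta_4\ \text{diagonal}.
\]
\end{definition}

Requiring all permitted entries to be positive gives a dense subset of $\Sigma(D)$, by continuity of the spectrum.

\begin{definition}
A point is a \emph{corner} of $\Sigma(D)$ if near it $\Sigma(D)=\{\chi_1\ge0\}\cup\{\chi_2\ge0\}$, where $\chi_1,\chi_2$ are real-analytic and vanish at the point with independent gradients. The \emph{total degree} of $\Sigma(D)$ is the least sum of the degrees of a family of real polynomials in $\operatorname{Re}\lambda,\operatorname{Im}\lambda$ whose signs determine whether $\lambda\in\Sigma(D)$.
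\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
There are constants $c_1,c_2>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item There is a sparse block $4$-cycle of order at most $n$ whose spectral region has at least $2^{c_1n^{1/3}}$ corners and total degree at least $2^{c_1n^{1/3}}$.
\item For every pattern of order at most $n$ with at most three entries per row, the number of corners and the total degree are at most $2^{c_2n}$. With at most two entries per row, there are at most $c_2n^2$ corners.
\end{enumerate}
\end{theorem}

We first dispose of the upper bounds, which follow from known results.

\begin{proof}[Proof of part 2]
Write the entries of the matrix as squares. Add the squares of the real equations that express the row sums, the eigenvalue equation and the normalization of the eigenvector. Then $\lambda\in\Sigma(D)$ says that one equation of degree $6$ is solvable in at most $5n$ real unknowns. By~\cite{BPR}, eliminating one block of $\nu$ quantified variables from a single equation of bounded degree with two free variables gives a formula with $2^{O(\nu)}$ polynomials of degree $2^{O(\nu)}$. This bounds the total degree.

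The product of the nonzero polynomials in such a formula vanishes on $\partial\Sigma(D)$. If a squarefree polynomial of degree $d$ vanishes on $\partial\Sigma(D)$, then every corner is one of its at most $d^2$ singular points. This bounds the number of corners.

With two entries per row, the cycles of $D$ other than loops are disjoint. Apart from real points, $\Sigma(D)$ is the union of their regions. By~\cite{VG}, the boundary for an $\ell$-cycle lies on $O(\ell)$ lines and the curve $\operatorname{Im}\big((\lambda^\ell-1)(\overline\lambda^{\,\ell-1}-1)\big)=0$. So we may take $d=O(n)$.
\end{proof}

Part 1 comes from a more precise statement. For integers $b_1,\dots,b_m$ and $S\subseteq\{1,\dots,m\}$, write $b_S=\sum_{j\in S}b_j$.

\begin{theorem}[Main theorem, subset-sum form]\label{thm:sums}
There is a constant $m_0$ with the following property. Let $m\ge m_0$, and let $B,b_1,\dots,b_m$ be positive integers with $b_1+\dots+b_m\le W:=2^B$. Then there is a sparse block $4$-cycle $D$ of order $O(m^2B)$ such that:
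\begin{enumerate}
\item Some open set $\Omega\subset\mathbb C$ has real-analytic coordinates $(x,y)$, ranging over $(-2W,2W)^2$, in which
\[
\Sigma(D)\cap\Omega=\bigcup_{S}\big\{y\ge(x-b_S)^2+e_S(x,y)\big\}.
\]
The functions $e_S$ are real-analytic, and they and their first derivatives are $O(W^{-5})$.
\item There is a complex polynomial $\Pi$ of degree at most $2$, whose coefficients have dyadic real and imaginary parts with $O(B)$ digits, such that for $t\in[0,W]$
\[
\min_S|t-b_S|\le\tfrac14\ \Rightarrow\ \Pi(t)\in\Sigma(D),\qquad
\min_S|t-b_S|\ge\tfrac12\ \Rightarrow\ \Pi(t)\notin\Sigma(D).
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{remark}[Road map]
The argument is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:reform} turns the eigenvalue equation into a product and bounds that product.
\item Section~\ref{sec:chains} constructs chains of cycles with prescribed angles.
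\item Section~\ref{sec:criterion} defines the pattern and gives the eigenvalue criterion.
\item Section~\ref{sec:sums} chooses the angles and proves Theorem~\ref{thm:sums}.
\item Section~\ref{sec:boundary} deduces part 1 of Theorem~\ref{thm:main} and the result on membership tests.
\end{enumerate}
\end{remark}

\section{Reformulation of the eigenvalue equation}\label{sec:reform}

We use two absolute integer constants, $J$ and $K\ge8$. They are fixed in Sections~\ref{sec:chains} and~\ref{sec:sums}, in that order, and $m$ is large in terms of both. Put
\[
k=2m+1,\qquad \eps=\frac{\pi}{Kk},\qquad L=8JKk .
\]
For $p=(\tau,\eta)$ in a fixed bounded neighbourhood of $p_0=(0,3/8)$, let
\begin{equation}\label{eq:z}
z=-i\exp\Big(\frac{2\pi i+i\eps\tau+\eps^2\eta/2}{L}\Big),\qquad \lambda(p)=\frac1z .
\end{equation}
On real points, $p\mapsto\lambda(p)$ is an analytic diffeomorphism onto an open set near $i$. In this section $p$ is real. Define
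\[
c(t)=-\frac{2}{\eps^2}\log\cos(\eps t).
\]
This function is even, satisfies $c''\ge2$, and extends analytically to $\eps=0$, where $c(t)=t^2$.

For real $\varphi,\theta$ with $|\varphi|\le2$ and $\eps|\theta-\varphi|<\pi/2$, set
\[
H(\varphi)=\{r:\operatorname{Re}(e^{-i\eps\varphi}(r-1))\ge0\},\qquad
Z(\varphi,\theta)=\frac{\cos(\eps\varphi)}{\cos(\eps(\theta-\varphi))}\,e^{i\eps\theta}.
\]
The half-plane $H(\varphi)$ does not contain $0$. As $\theta$ increases, $Z(\varphi,\theta)$ moves monotonically along its boundary line, and $Z(\varphi,0)=1$.

\begin{definition}
A \emph{chain} is a directed cycle with a marked root and loops at the other vertices. One of those other vertices may carry a smaller chain, attached by its root. A \emph{weighting} assigns a stochastic row to every vertex except the root, with positive weight on its forward arc. This is the arc leaving it on the cycle of which it is a non-root vertex.
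\end{definition}

Consider the equation $\psi=zA\psi$ at a vertex $v$ with forward neighbour $v^+$. Let $\alpha$ be the weight of its loop and $\beta$ the weight of its arc to the first vertex $v'$ of an attached chain, with $\beta=0$ if there is none. If $z\psi_{v'}=F'\psi_v$, then the equation at $v$ reads
\begin{equation}\label{eq:row}
r_v\psi_v=z\psi_{v^+},\qquad r_v=1+s(1-z)+s'(1-F').
\end{equation}
Here $s=\alpha/(1-\alpha-\beta)$ and $s'=\beta/(1-\alpha-\beta)$ range independently over $[0,\infty)$. If no chain is attached, then $s'=0$ and we call $r_v$ a \emph{plain factor}.

For a chain whose first cycle has length $\ell$, define recursively the \emph{return value} $F$ by
\begin{equation}\label{eq:return}
F\prod_v r_v=z^\ell .
\end{equation}
The product runs over the non-root vertices of that cycle, and $F'$ in \eqref{eq:row} is the return value of the attached chain. We say that $F$ is defined if no factor vanishes at any stage. In that case, induction on \eqref{eq:row} shows that the equations at the non-root vertices have a unique solution for each value $\psi_{\rm root}$, and that $z\psi_{v'}=F\psi_{\rm root}$ at the first vertex $v'$.

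\begin{definition}
A chain is \emph{positive with angle $\varphi$} at $p$ if
\begin{enumerate}
\item for every weighting, $F$ is defined and is not an interior point of $H(\varphi)$;
\item for some weighting, $F=Z(\varphi,\theta)$ with $\theta>0$.
\end{enumerate}
It is \emph{negative with angle $\varphi$} if the same holds with $\theta<0$.
\end{definition}

\begin{lemma}\label{lem:factors}
A plain factor satisfies $\log|r|\ge\frac12|\Arg r|$. If $v$ carries a chain with angle $\varphi$, then always $r_v\in H(\varphi)$. Moreover, $r_v$ takes every value $Z(\varphi,\theta)$ for which the sign of $\theta$ is opposite to that of the chain.
\end{lemma}

\begin{proof}
Since $z$ is close to $-i$, we have $0<\Arg(1-z)<\pi/3$. For $r=1+s(1-z)$, the derivative $\frac{d}{ds}\log r=(1-z)/r$ has argument in $[0,\pi/3]$. Integration gives the first claim. Both $1-z$ and $1-F'$ lie in the cone $H(\varphi)-1$, which gives the second. For the third, take $s=0$ and a weighting as in condition 2. Then $1+s'(1-F')$ traces the half of the boundary line opposite to $F'$.
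\end{proof}

\begin{proposition}[Product inequality]\label{prop:jensen}
Let $X,Y$ be real, $1\le q\le k$ and $|\varphi_j|\le2$. Assume that $u:=(Y-\sum_{j=1}^q\varphi_j)/q$ satisfies $|u|\le K$.
\begin{enumerate}
\item If $\exp(i\eps Y+\eps^2X/2)$ is a product of numbers $r_j\in H(\varphi_j)$, $1\le j\le q$, and any number of plain factors, then
\[
X+\sum_jc(\varphi_j)\ge q\,c(u).
\]
The inequality is strict if some $r_j$ is an interior point of $H(\varphi_j)$.
\item If $\eps|u_j|<\pi/2$, $\sum_ju_j=qu$ and $\sum_jc(u_j)=X+\sum_jc(\varphi_j)$, then
$\exp(i\eps Y+\eps^2X/2)=\prod_jZ(\varphi_j,\varphi_j+u_j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 2 follows by comparing moduli and arguments. For part 1, write $r_j=|r_j|e^{i\eps(\varphi_j+u_j)}$ with $\eps|u_j|<\pi/2$. Membership in $H(\varphi_j)$ and convexity give
\[
2\eps^{-2}\log|r_j|+c(\varphi_j)\ge c(u_j)\ge c(u)+c'(|u|)(|u_j|-|u|),
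\]
and the first inequality is strict at interior points. Also $c'(|u|)\le2\eps^{-1}\tan(\eps K)\le\eps^{-1}$. By Lemma~\ref{lem:factors}, a plain factor $r$ with argument $\eps\theta_l$ therefore satisfies $2\eps^{-2}\log|r|\ge c'(|u|)|\theta_l|$. Summing, we obtain
\[
X+\sum_jc(\varphi_j)\ge q\,c(u)+c'(|u|)\Big(\sum_j|u_j|+\sum_l|\theta_l|-q|u|\Big).
\]
Now $\sum u_j+\sum\theta_l\equiv qu\pmod{2\pi/\eps}$, while $q|u|\le kK=\pi/\eps$. Hence the last bracket is nonnegative.
\end{proof}

\section{Chains with prescribed angles}\label{sec:chains}

Call $a\in[-3,3]$ \emph{admissible} if $Ja$ is an integer. Then $\ell(a):=L+4Ja=L(1+\frac{a\eps}{2\pi})$ is a multiple of $4$, and \eqref{eq:z} gives
\[
z^{\ell(a)}=\exp(i\eps Y_a+\eps^2X_a/2),\qquad
X_a=\Big(1+\frac{a\eps}{2\pi}\Big)\eta,\quad Y_a=a+\Big(1+\frac{a\eps}{2\pi}\Big)\tau .
\]
We study the equality cases of Proposition~\ref{prop:jensen} for $q=1$ and $q=2$:
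\begin{align}
X_a+c(\varphi)&=c(Y_a-\varphi),\label{eq:seed}\\
X_a+c(\varphi)+c(w)&=2c(u),\qquad u=(Y_a-\varphi-w)/2.\label{eq:step}
\end{align}
For the moment, regard $a$ and $\eps$ as free variables. These equations then involve neither $J$ nor $K$.

At $p=p_0$, $\eps=0$, equation \eqref{eq:seed} reads $\varphi=(a^2-3/8)/(2a)$. This equals $1/4$ at $a_0=(1+\sqrt7)/4$. Equation \eqref{eq:step} reads $3/8+\varphi^2+w^2=2u^2$, and it has the following solutions:
\[
\begin{array}{c|rrrr|rr}
 &a&w&\varphi&u&u+w&u+\varphi\\ \hline
f&-1&1/4&-1/4&-1/2&-1/4&-3/4\\
g&-3&1/4&-5/4&-1&-3/4&-9/4\\
h_a&1&-1/4&1/4&1/2&1/4&3/4
\end{array}
\]
Since $u+\varphi\ne0$, we can solve for $\varphi$ holomorphically near each row. We call the solutions $f(w)$ (with $a=-1$), $g(w)$ (with $a=-3$) and $h_a(w)$ (with $a$ near $1$). Their dependence on $p$ and $\eps$ is suppressed, and primes denote derivatives in $w$. In all three rows
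\[
\frac{\partial\varphi}{\partial w}=-\frac{u+w}{u+\varphi}=-\frac13 ,
\]
and in the last row $\partial\varphi/\partial a=u/(u+\varphi)=2/3$. Put $T_a=h_a\circ f$ and $T=T_1$. At the base point, $T(1/4)=1/4$ and $T'(1/4)=1/9$.

Choose a small $\rho\in(0,1/2)$, and let $\Delta=\{w\in\mathbb C:|w-1/4|\le\rho\}$. Then choose a small complex polydisc $P$ about $p_0$ and a large integer $J\ge15/\rho$. By continuity we can arrange the following for all small $\eps\ge0$, all $p$ in a neighbourhood of $\overline P$, all $w\in\Delta$ and all $a\in[1-\rho,1+\rho]$:
\begin{itemize}
\item The functions $f(w)$, $g(w)$, $T_a(w)$ are holomorphic and of modulus less than $2$. For real data, $|u|<2$ and the last two columns of the table keep their signs.
\item We have
\begin{equation}\label{eq:contract}
\big|T_a'(w)-\tfrac19\big|\le\tfrac1{100},\qquad
\big|\partial_aT_a(w)-\tfrac23\big|\le\tfrac1{12},\qquad
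\big|T(\tfrac14)-\tfrac14\big|\le\tfrac{\rho}{100}.
\end{equation}
\item For one fixed admissible $a_1$ near $a_0$, equation \eqref{eq:seed} has a holomorphic solution $w_0(p)\in\Delta$, and $0<Y_{a_1}<1$ for real $p$.
\end{itemize}
By \eqref{eq:contract}, we have $1/10\le|T_a'|\le1/8$ and $T_a(\Delta)\subset\Delta$. In particular, $T$ has a unique fixed point $w_*(p)\in\Delta$. It is holomorphic in $(p,\eps)$, and $|w_*-1/4|\le\rho/4$.

We now return to $\eps=\pi/(Kk)$.

\begin{lemma}\label{lem:step}
Let $p\in P$ be real. The single cycle of length $\ell(a_1)$ is a positive chain with angle $w_0(p)$. Attaching a positive chain with angle $w\in\Delta$ to a cycle of length $\ell(-1)$ or $\ell(-3)$ gives a negative chain with angle $f(w)$ or $g(w)$, respectively. Attaching the first of these to a cycle of length $\ell(a)$, with $a\in[1-\rho,1+\rho]$ admissible, gives a positive chain with angle $T_a(w)$.
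\end{lemma}

\begin{proof}
Consider one attachment. Let $w$ denote the angle of the attached chain and $\varphi$ the solution of \eqref{eq:step}. By Lemma~\ref{lem:factors}, the new return value $F$ is defined. By \eqref{eq:return}, $z^{\ell(a)}$ is the product of $F$, a factor $r\in H(w)$ and plain factors. If $F$ were interior to $H(\varphi)$, then Proposition~\ref{prop:jensen} would contradict \eqref{eq:step}.

The sign of $u+w$ is opposite to that of the attached chain. So we can take $r=Z(w,u+w)$ and all plain factors equal to $1$. Part 2 of the proposition gives $F=Z(\varphi,u+\varphi)$, and $u+\varphi$ has the asserted sign. The single cycle is treated in the same way with $q=1$, using $F=Z(w_0,Y_{a_1})$.
\end{proof}

Call a chain \emph{standard} if it arises from the single cycle by repeating the two attachments that produce some $T_a$. A standard chain is positive at every real $p\in P$, and its angle extends to a holomorphic function $P\to\Delta$.

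\begin{lemma}[Approximation of angles]\label{lem:approx}
Let $p\in P$ be real, $\xi\in I:=[\frac14-\frac\rho2,\frac14+\frac\rho2]$ and $d\ge1$. Some standard chain with $2d+1$ cycles has, at $p$, an angle within $8^{-d}$ of $\xi$.
\end{lemma}

\begin{proof}
By \eqref{eq:contract}, the values $T_a(1/4)$ with $|a-1|\le\rho$ cover $I$. Rounding $a$ towards $1$ gives an admissible $a$ with $|T_a(1/4)-\xi|\le3/(4J)\le\rho/20$. Since $T_a'\ge1/10$ on $I$, it follows that $\xi\in T_a(I)$. By iteration, $\xi$ is the image of a point of $I$ under a composition of $d$ maps $T_a$ with admissible indices. Replacing that point by $w_0(p)$ changes the image by at most $2\rho\,8^{-d}$.
\end{proof}

\section{The pattern and its eigenvalue criterion}\label{sec:criterion}

\begin{definition}\label{def:D}
Suppose that $2m$ standard chains are given, with angles $w_j^+$ and $w_j^-$ for $1\le j\le m$. Take vertices $o,v_1,\dots,v_{m+1}$ and an arc $o\to v_1$. Join $v_j$ to $v_{j+1}$ by two directed paths with two inner vertices each, called branch $0$ and branch $1$. Add a path from $v_{m+1}$ to $o$ so that the $2^m$ resulting cycles have length $N=kK^2L$. Put loops at all vertices of this \emph{ring}. Finally, attach disjoint negative chains from Lemma~\ref{lem:step}, with the following angles:
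\begin{itemize}
\item $f(w_1^+)$ at $o$;
\item $f(w_j^-)$ and $g(w_j^+)$ at the two inner vertices of the $j$th branch $0$;
\item $f(w_j^+)$ and $g(w_j^-)$ at the two inner vertices of the $j$th branch $1$.
\end{itemize}
The resulting pattern is $D$.
\end{definition}

The pattern $D$ is strongly connected and has at most three arcs leaving each vertex. All its cycles other than loops have length divisible by $4$. Sorting the vertices by their distance from $o$ modulo $4$ shows that $D$ is a sparse block $4$-cycle.

For $S\subseteq\{1,\dots,m\}$, let $C_S$ be the cycle of the ring that uses branch $1$ exactly for $j\in S$. It carries $k$ chains. With sums taken over their angles $\varphi$, define
\begin{equation}\label{eq:Phi}
u_S=K^2\tau-\frac1k\sum\varphi,\qquad
\Phi_S=K^2\eta+\frac1k\sum c(\varphi)-c(u_S).
\end{equation}
These functions are holomorphic on $P$.

\begin{proposition}[Criterion]\label{prop:criterion}
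Let $U$ be an open subset of $P\cap\mathbb R^2$ on which $K/2\le u_S\le K$ and $k\Phi_S\le2$ for all $S$. Then, for $p\in U$,
\[
\lambda(p)\in\Sigma(D)\iff\max_S\Phi_S(p)\ge0 .
\]
\end{proposition}

\begin{proof}
We have $z^N=\exp(i\eps Y+\eps^2X/2)$ with $X=kK^2\eta$ and $Y=kK^2\tau$.

Suppose first that $\psi=zA\psi$ with $\psi\neq0$, and that all permitted entries of $A$ are positive. At a branching vertex $v_j$, equation \eqref{eq:row} holds with a plain factor, and with $\psi_{v^+}$ replaced by a convex combination of the values at the two successors. Solving backwards around the ring shows that $\psi_o$ determines $\psi$ linearly, so $\psi_o\ne0$. The equation at $o$ then says that $r_o$ is a convex combination of the numbers
\[
F_S=z^N\Big/\prod_{v\in C_S,\ v\ne o}r_v .
\]
Now $r_o\in H(f(w_1^+))$, and the complement of this half-plane is convex. So some $F_S$ lies in the half-plane. Proposition~\ref{prop:jensen} with $q=k$ gives $\Phi_S\ge0$.

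Hence such matrices have no eigenvalue in the open set $\{\lambda(p):p\in U,\ \max_S\Phi_S<0\}$. By continuity of the spectrum, this set is disjoint from $\Sigma(D)$.

Conversely, let $\Phi_S\ge0$. Since $c''\ge2$, there is $t\in[0,1]$ with
\[
c(u_S+t)+c(u_S-t)-2c(u_S)=k\Phi_S .
\]
Put $u_1=u_S+t$, $u_2=u_S-t$ and $u_j=u_S$ for $3\le j\le k$. If $\varphi_1,\dots,\varphi_k$ are the angles on $C_S$, then Proposition~\ref{prop:jensen} gives $z^N=\prod_jZ(\varphi_j,\varphi_j+u_j)$. Here $\varphi_j+u_j\ge K/2-3>0$ and the chains are negative, so Lemma~\ref{lem:factors} realizes each factor. Give weight zero to the loops on $C_S$ and to the arcs entering the unused branches. Then $C_S$ with its chains is a closed set of states, and \eqref{eq:row} has a solution on it with $\psi_o=1$. Thus $\lambda(p)$ is an eigenvalue, however the remaining rows are filled in.
\end{proof}

\section{Every set of subset sums is realized}\label{sec:sums}

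Define
\[
G=(G_1,G_2)=\big(f-g,\ c\circ f-c\circ g\big).
\]
Adding $j$ to $S$ changes the pair $(\sum\varphi,\sum c(\varphi))$ by $G(w_j^+)-G(w_j^-)$. When $w_j^\pm$ are close to $w_*$, the first-order effect on $\Phi_S$ is governed by
\[
\Theta:=G_2'(w_*)+c'(u_\emptyset)\,G_1'(w_*).
\]
We look for a point at which $\Psi:=(\Phi_\emptyset,\Theta)$ vanishes, so that all routes are tied to first order.

Let $\Psi_m^*$ be obtained from $\Psi$ by replacing every $w_j^\pm$ with $w_*$. As $m\to\infty$ we have $\eps\to0$, and $\Psi_m^*$ converges uniformly on $P$ to
\[
\Psi^*=\Big(K^2\eta+\frac{f^2+g^2}2-u^2,\ \ 2(u+f)f'-2(u+g)g'\Big),\qquad u=K^2\tau-\frac{f+g}2 .
\]
Here $f,g,f',g'$ are evaluated at $\eps=0$ and $w=w_*(p)$.

\begin{lemma}[A nondegenerate tie]\label{lem:tie}
For every large $K$, the map $\Psi^*$ has a real zero $p_\infty\in P$ with invertible Jacobian, at which $K/2<u<K$ and $f'\ne g'$.
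\end{lemma}

\begin{proof}
Put $E(p)=f'-g'$, so that $E(p_0)=0$. We first show that $\partial_\eta E(p_0)\ne0$. For $\tau=\eps=0$, equation \eqref{eq:step} gives $w_*=\frac12\sqrt{1-2\eta}$, because $f(w_*)=-w_*$ and $h_1(-w_*)=w_*$ for this value. For $a=-q$ with $q\in\{1,3\}$, it gives
\[
\varphi=w+q-q\sqrt{R_q},\qquad \frac{\partial\varphi}{\partial w}=1-\frac{2}{\sqrt{R_q}},\qquad
R_q=2+\frac{4w}{q}-\frac{2\eta}{q^2}.
\]
At $p_0$ we have $R_1=R_3=9/4$. The difference $R_1-R_3=\frac89(3w_*-2\eta)$ has derivative $-40/9$ in $\eta$ there. This proves the claim.

Now put $\delta=1/K$ and treat $v=\delta u$ as a third unknown. The definition of $u$ and the equation $\Psi^*=0$ become
\[
\tau-\delta v-\delta^2\frac{f+g}2=0,\qquad
\eta-v^2+\delta^2\frac{f^2+g^2}2=0,\qquad
vE+\delta(ff'-gg')=0 .
\]
For $\delta=0$ this system has the solution $(\tau,\eta,v)=(0,3/8,\sqrt{3/8})$, with Jacobian determinant $2v^2\partial_\eta E(p_0)\ne0$. So it has a nearby nondegenerate real solution for small $\delta>0$, and $1/2<v<1$ there. Eliminating $v$ by the first equation shows that the Jacobian of $\Psi^*$ is invertible. Finally, if $f'=g'$, then the third equation gives $(f-g)f'=0$. This is impossible, since $(f-g)f'$ is close to $-1/3$.
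\end{proof}

Fix such a $K$. By Cauchy's estimates and the inverse function theorem, there is a ball $P'$ about $p_\infty$, with closure in $P$, that has the following property. Every holomorphic map that is uniformly close enough to $\Psi^*$ on $P$ is injective on $P'$, its image of $P'$ contains a fixed ball about $0$, and its inverse has Lipschitz constant $O(1)$. If the map is real at real points, then so is its inverse. In particular, $\Psi_m^*$ has a real zero $p_m$, and $p_m\to p_\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
Note that $m\le W$ and $k\le3W$. Put
\[
\gamma=W^{-10},\quad d=7B,\quad \kappa(p)=T'(w_*(p)),\quad \sigma=\gamma\,\kappa(p_m)^d,\quad \mu=2\sigma/k .
\]
Then $8^{-d}\le\gamma^2$ and $W^{-34}\le\sigma\le W^{-31}$. Let $V$ be the complex ball $|p-p_m|\le\gamma^2$.

\medskip
\noindent\emph{Step 1: choose the chains.}
Apply Lemma~\ref{lem:approx} at $p_m$ to the numbers $w_*(p_m)\pm\gamma b_j\in I$. Let $\xi_j^\pm(p)$ be the angles of the resulting chains. These functions, as well as $w_*$ and $\kappa$, are bounded and holomorphic on $P$, so their derivatives on $P'$ are $O(1)$. Thus
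\[
\xi_j^\pm-w_*=\pm\gamma b_j+O(\gamma^2)\qquad\text{on }V.
\]
Extend each chain to a standard chain with angle $w_j^\pm=T^d(\xi_j^\pm)$, where $T^d$ is the $d$th iterate. Let $D$ be the pattern of Definition~\ref{def:D}. It has a ring with $O(m^2)$ vertices and $4m+1$ chains, each made of $O(B)$ cycles of length $O(m)$. Its order is therefore $O(m^2B)$.

On $\Delta$ we have $T(w)-w_*=\kappa\,(w-w_*)(1+O(|w-w_*|))$, and the iterates approach $w_*$ geometrically. Hence, on $V$,
\[
w_j^\pm-w_*=\kappa(p)^d(\xi_j^\pm-w_*)(1+O(\gamma W)).
\]
Since $\kappa(p)^d=\kappa(p_m)^d(1+O(d\gamma^2))$, we obtain
\begin{equation}\label{eq:sym}
w_j^\pm-w_*=\sigma\big(\pm b_j+O(W^{-8})\big)\qquad\text{on }V.
\end{equation}
The purpose of the extension is that \eqref{eq:sym} holds on a ball of radius much larger than $\sigma W$.

\medskip
\noindent\emph{Step 2: define the coordinates.}
On all of $P$ we have $|w_j^\pm-w_*|\le8^{-d}$. So $\Psi$ is uniformly close to $\Psi^*$ and can be inverted as above. Moreover, \eqref{eq:sym} and $\Psi_m^*(p_m)=0$ give $\Psi(p_m)=O(\sigma W)$.

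Let $\Gamma(p)=\frac12c''(u_\emptyset)G_1'(w_*)^2$ and $\Gamma_0=\Gamma(p_m)$. By Lemma~\ref{lem:tie}, $\Gamma_0$ lies between two positive constants. On $V$ we have $\Gamma=\Gamma_0(1+O(\gamma^2))$. Define $x,y$ by
\begin{equation}\label{eq:xy}
\Theta=2\Gamma_0\mu x,\qquad \Phi_\emptyset=\Gamma_0\mu^2(y-x^2).
\end{equation}
For complex $x,y$ with $|x|,|y|\le3W$, both right-hand sides are $O(\sigma W)$. They therefore determine a unique $p\in P'$, which depends holomorphically on $(x,y)$. It satisfies $|p-p_m|=O(\sigma W)$, so $p\in V$. Let $U$ be the set of real points $p$ that correspond to $(-2W,2W)^2$, and let $\Omega=\lambda(U)$.

\medskip
\noindent\emph{Step 3: expand $\Phi_S$.}
Expand $G$ at $w_*$. By \eqref{eq:sym}, the quadratic terms at $w_j^+$ and $w_j^-$ differ by $O(\sigma^2W^{-7})$, and the cubic remainders are $O(\sigma^3W^3)$. Thus, on $V$,
\[
G(w_j^+)-G(w_j^-)=(w_j^+-w_j^-)\,G'(w_*)+O(\sigma^2W^{-7}).
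\]
Put
\[
t_S=\frac1k\sum_{j\in S}(w_j^+-w_j^-)=\mu\big(b_S+O(W^{-7})\big).
\]
Passing from $\emptyset$ to $S$ changes the pair of averages in \eqref{eq:Phi} by $t_SG'(w_*)+O(\mu^2W^{-5})$. Expanding $c$ at $u_\emptyset$ now yields
\[
\Phi_S=\Phi_\emptyset+t_S\Theta-\Gamma t_S^2+O(\mu^2W^{-5}).
\]
After substituting \eqref{eq:xy}, this becomes
\begin{equation}\label{eq:parabola}
\frac{\Phi_S}{\Gamma_0\mu^2}=y-(x-b_S)^2-e_S(x,y),\qquad e_S=O(W^{-5}).
\end{equation}
The function $e_S$ is holomorphic for $|x|,|y|<3W$. Cauchy's estimate gives the same bound for its first derivatives on $(-2W,2W)^2$.

On $U$, every $u_S$ is close to the value $u$ of Lemma~\ref{lem:tie}, and $k\Phi_S=O(k\mu^2W^2)$ is small. So Proposition~\ref{prop:criterion} applies, and \eqref{eq:parabola} proves part 1.

\medskip
\noindent\emph{Step 4: construct $\Pi$.}
The point of $\Omega$ with coordinates $(t,1/8)$ is $\zeta(2\Gamma_0\mu t)$, where
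\[
\zeta(s)=\lambda\Big(\Psi^{-1}\Big(\frac{\Gamma_0\mu^2}{8}-\frac{s^2}{4\Gamma_0},\ s\Big)\Big).
\]
The function $\zeta$ is holomorphic and $O(1)$ on a fixed disc about $0$. Replace it by its Taylor polynomial of degree $2$ and substitute $s=2\Gamma_0\mu t$. Round the three coefficients to dyadic numbers with error at most $\sigma^3$, which takes $O(B)$ digits. The resulting polynomial satisfies
\[
\Pi(t)=\zeta(2\Gamma_0\mu t)+O(\sigma^3W^3)\qquad(0\le t\le W).
\]
By \eqref{eq:z}, an error in $\lambda$ produces an error in the real point $p$ that is larger by a factor $O(L/\eps^2)=O(W^3)$. By \eqref{eq:xy}, passing to $(x,y)$ costs a further factor $O(\mu^{-2})$. So $\Pi(t)$ lies in $\Omega$ and has coordinates $(t,1/8)+O(\sigma W^8)$. Since $1/16<1/8<1/4$, part 2 follows from part 1.
\end{proof}

\section{Boundary of the spectral region}\label{sec:boundary}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:main}]
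Apply Theorem~\ref{thm:sums} with $b_j=2^{j-1}$ and $B=m$. The order of $D$ is $O(m^3)$, and each of $0,1,\dots,2^m-1$ equals $b_S$ for exactly one $S$.

For an integer $0\le\nu\le2^m-2$, the parabolas $y=(x-\nu)^2$ and $y=(x-\nu-1)^2$ cross transversally at $(\nu+\frac12,\frac14)$. All the other parabolas have height at least $9/4$ at $x=\nu+\frac12$. The functions $e_S$ are uniformly small together with their derivatives. So the two perturbed curves still cross transversally at a nearby point, and all the other inequalities fail around it. This gives $2^m-1$ corners.

Next, suppose that the signs of a family of polynomials determine $\Sigma(D)$. Substitute $\lambda=\Pi(t)$, which at most doubles each degree, and discard the polynomials that become identically zero. For $0\le\nu\le2^m-1$, we have $\Pi(\nu)\in\Sigma(D)$ and $\Pi(\nu+\frac12)\notin\Sigma(D)$. Thus some remaining polynomial has a root in $[\nu,\nu+\frac12]$. The total degree is therefore at least $2^{m-1}$.

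It remains to take for $m$ the integer part of a small constant multiple of $n^{1/3}$.
\end{proof}

A region with many arcs could still admit a fast membership test. The next result excludes this in general, under the usual assumption on Boolean circuits.

\begin{theorem}[Membership tests]\label{thm:circuits}
Suppose that there is a polynomial $Q$ with the following property. For every sparse block $4$-cycle $D$ of order $n$ and every $\beta$, some Boolean circuit of size $Q(n+\beta)$ decides whether $\lambda\in\Sigma(D)$ for all $\lambda$ whose real and imaginary parts have $\beta$ binary digits. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether a family $\mathcal F$ of triples in $\{1,\dots,\nu\}$ contains a partition of this set~\cite{GJ}. We use the usual encoding as a subset-sum problem, arranged so that the list of integers depends only on $\nu$ (compare~\cite{Lob}).

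Work in base $\nu^2$, with one digit position for each element and one for each possible triple. For every triple take two integers. The first has digit $1$ at the position of the triple only. The second has digit $1$ there and at the three elements of the triple. No carries occur in subset sums. Let $t$ have digit $1$ at all elements and at all triples of $\mathcal F$, and digit $0$ elsewhere. Then $t$ is a subset sum if and only if $\mathcal F$ contains a partition.

For large $\nu$, apply Theorem~\ref{thm:sums} to this list. Both $m$ and $B$ are polynomial in $\nu$, and $D$ and $\Pi$ depend only on $\nu$. A circuit of polynomial size computes $\Pi(t)$ exactly from $\mathcal F$. Following it by the assumed circuit for $\Sigma(D)$ decides the problem.
\end{proof}

\section{Conclusions and further research questions}

Theorem~\ref{thm:main} locates a limit for extensions of the description \eqref{eq:four}. With a free diagonal and one further entry per row, the spectral region has $O(n^2)$ corners. With two further entries per row it can have $2^{\Omega(n^{1/3})}$ corners, even when the matrices keep the block form of the $4$-cycle. The trigonometric method still gives the exact local answer for our patterns, by Proposition~\ref{prop:criterion}, but that answer has no short description by polynomial inequalities.

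We leave two questions open. The first is the true growth of the largest number of corners for three entries per row, between $2^{\Omega(n^{1/3})}$ and $2^{O(n)}$. The second concerns the lengths of the cycles, which grow with $n$ in our construction. It would be interesting to know whether patterns with free diagonal and cycles of bounded length can have superpolynomially many corners.

\end{document}
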